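\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\de{{\rm d}}
\def\ve{{\varepsilon}}
\def\I{{\mathcal I}}
\def\Cl{{\mathcal C}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{On a rule of signs for the Lasso in polynomial dynamical systems with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar dynamical system with small noise is observed along a positive trajectory, and its drift contains $k$ of the monomials $1,x,\ldots,x^q$. We ask how few false monomials the minimum distance Lasso can select when the initial state, the horizon, the measure defining the distance and the tuning parameter are all chosen in the best way. We prove lower bounds which can be read from the signs of the true coefficients. They imply that no consistent Lasso estimator selects the logistic law among the cubics with limiting probability above $1/2$, and that a law with two terms can force a fixed fraction of all the monomials into the model. We also give experiments which attain the bounds. For most laws with $k$ terms, the smallest attainable size of the selected model is of order $\min(k^2,q)$.
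\end{abstract}

\medskip
{\bf Keywords:} dynamical systems, small noise, lasso estimation, false discoveries, Descartes' rule of signs, Chebyshev systems.

\section{Introduction}

Many differential equations of population dynamics and chemical kinetics describe a positive quantity whose rate of change is a polynomial with few terms. Exponential growth, logistic growth and the cubic Allee law are examples. When the equation is unknown, a common strategy is to list all the monomials up to some degree and let a sparse estimator choose among them \citep{BPK16}.

The best known such estimator is the Lasso of \citet{Tib96}. In a linear model $Y=D\beta+\xi$ it minimizes
\begin{equation}\label{eq:ols}
|Y-Du|^2+\lambda\sum_j|u_j|.
\end{equation}
Its ability to find the support of $\beta$ is governed by the irrepresentable condition on $D^TD$ \citep{Fuchs04,ZY06,Zou06}. When this condition fails, the signs of $\beta$ are recovered with probability at most $1/2$ \citep{Wain09}. Under eigenvalue conditions on the design, the selected model is nevertheless larger than the true one by at most a constant factor \citep{BC13}.

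\citet{DGI18} introduced a Lasso for dynamical systems with small noise by penalizing the minimum distance estimator of \citet{Kuto94}. They studied its consistency, its limit law and an adaptive version. In their problem the design is not given in advance. It is generated by the initial state $x_0$, the horizon $T$ and the measure $\mu$ which defines the distance between trajectories. The statistician is free to choose $\mu$, and often controls $x_0$ and $T$ as well. This leads to our question. \emph{Can these choices make the Lasso find the true equation? If not, how many false terms remain under the best choice?}

For polynomial drifts and positive trajectories we answer with a rule of signs. Suppose that $k$ of the monomials $1,x,\ldots,x^q$ are present and that the penalty tends to zero but dominates the noise. Then the following statements hold with probability tending to one.
\begin{itemize}
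\item[(a)] There are at least $R-V-1$ false terms. Here $V$ is the number of sign changes of the true coefficients, and $R$ is the number of interior runs of equal signs having odd length. If all the nonzero coefficients have the same sign and $1,x^q$ are absent, the minimum over all experiments is exactly $R$.
\item[(b)] If $x^a$ and $x^b$, $a<b$, are successive true terms of opposite signs, more than $\min(a,q-b)/(b-a+1)$ terms are selected.
\item[(c)] For most sign patterns, at least a constant times $\min(k^2,q)$ terms are selected in every experiment, and some experiments attain this order.
\end{itemize}
For an arbitrary tuning which keeps the estimator consistent, even one that uses the true parameter, the lower bounds hold up to a factor $2$, both in expectation and with limiting probability at least $1/2$.

Earlier results on this kind of failure concern a given design or a given family of designs. \citet{TBK21} found numerically that libraries used for equation discovery can violate the irrepresentable condition. \citet{SBC17} bounded false discoveries from below for independent Gaussian designs. Closest to (a) is the theorem of \citet{DP15} that, for a fixed convolution kernel satisfying a nondegeneracy condition, the Lasso doubles each spike on a fine enough grid. Closest to (b) are the resolution limits which \citet{Tang15} derived from Markov--Bernstein inequalities. For diffusions, recent work gives positive results under conditions on the design \citep{CMP22,MPP25}. The bounds proved here hold for every $q$ and for all experiments at once, and (c) shows that the typical loss is a squaring of the model size. We know of no earlier bounds of this kind. Our tools are the variation diminishing property \citep{Karlin68} and comparison with a Chebyshev polynomial, a method used for exponential sums by \citet{BE96}.

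Section \ref{sec:model} describes the model and the estimator, and establishes the sign structure of the problem. Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:sharp} gives experiments which attain them and proves (c).

\section{The Lasso problem for polynomial systems with small noise}\label{sec:model}

Fix $q\ge1$. For $u=(u_0,\ldots,u_q)^T$ put $f_u(y)=\sum_{j=0}^qu_jy^j$, and let $V(u)$ be the number of sign changes in $u$ after its zero entries are deleted. We observe
\begin{equation}\label{eq:sde}
\de X_t=f_{\theta}(X_t)\de t+\ve\,\de W_t,\qquad X_0=x_0,\quad 0\le t\le T,
\end{equation}
where $W$ is a Wiener process and $\ve\to0$. The true value $\theta^*$ lies in a bounded open set $\Theta\subset\mathbb R^{q+1}$. We write
$$S=\supp\theta^*,\qquad k=|S|,\qquad \sigma_j=\sgn\theta_j^*,$$
and call $\sigma$ the sign pattern. Let $x_t(\theta)$ be the solution for $\ve=0$, and put $x_t=x_t(\theta^*)$. The norm $\|\cdot\|$ is that of $L_2(\mu)$, for a finite measure $\mu$ on $[0,T]$.

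An \emph{experiment} is a triple $(x_0,T,\mu)$ satisfying the next two assumptions, which are in force throughout. It may depend on $\theta^*$, but not on $\ve$.

\begin{assumption}\label{a:path}
The solution $x_t$ exists and is positive on $[0,T]$, and $f_{\theta^*}(x_0)\ne0$.
\end{assumption}

\begin{assumption}\label{a:mu}
The support of $\mu$ contains at least $q+1$ points of $(0,T]$.
\end{assumption}

Thus $k\ge1$, the path $x_t$ is strictly monotone, and its range is a compact interval $J\subset(0,\infty)$. To exclude explosions we multiply the drift by a smooth compactly supported function equal to one near $J$. No result depends on the choice of this function.

Put $\psi_t=\exp\int_0^tf'_{\theta^*}(x_s)\de s$. The gradient $\dot x_t$ of $x_t(\theta)$ at $\theta^*$ and the first order noise are
$$(\dot x_t)_j=\psi_t\int_0^t\psi_s^{-1}x_s^j\,\de s,\qquad x_t^{(1)}=\psi_t\int_0^t\psi_s^{-1}\de W_s .$$
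Taylor's formula and Gronwall's lemma give $\sup_t|X_t-x_t-\ve x_t^{(1)}|=o_P(\ve)$. As in \citet{DGI18}, let
$$\I=\int_0^T\dot x_t\dot x_t^T\mu(\de t),\qquad \zeta=\int_0^Tx_t^{(1)}\dot x_t\,\mu(\de t).$$

\subsection{The Lasso estimator}

For $r\in\{1,2\}$ consider the contrast
\begin{equation}\label{eq:Z}
Z_\ve(u)=\|X-x(u)\|^r+\lambda_\ve\sum_{j=0}^q|u_j|,\qquad u\in\bar\Theta .
\end{equation}
\citet{DGI18} define the estimator with $r=1$ and compute its limit law from the contrast with $r=2$ (we refer to the arXiv version), so we treat both. The level $\lambda_\ve\ge0$ may be any random variable.

A \emph{consistent Lasso estimator} is a family of random vectors $\hat\theta^\ve$ which converge to $\theta^*$ in probability and which are local minimizers of $Z_\ve$ with probability tending to one. Its selected model and its number of false terms are
$$\hat S^\ve=\supp\hat\theta^\ve,\qquad N^\ve=|\hat S^\ve\setminus S|.$$
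We say that \emph{the penalty dominates the noise} if $r=2$ and $\lambda_\ve/\ve\to\infty$ in probability. This is the regime in which the irrepresentable condition is used to obtain selection consistency.

\begin{lemma}\label{l:cons}
If $\lambda_\ve\to0$ in probability, a global minimizer of $Z_\ve$ is a consistent Lasso estimator.
\end{lemma}

\begin{proof}
The inequality $Z_\ve(\hat\theta^\ve)\le Z_\ve(\theta^*)$ gives $\|x(\hat\theta^\ve)-x\|\to0$ in probability. By compactness it suffices to show that $\|x(\theta)-x\|=0$ implies $\theta=\theta^*$. In that case the two paths agree at times $0=t_0<t_1<\cdots<t_{q+1}$. Both are strictly monotone, so both stay in $J$ up to time $t_{q+1}$, and
$$\int_{x_{t_{i-1}}}^{x_{t_i}}\left(\frac1{f_\theta(y)}-\frac1{f_{\theta^*}(y)}\right)\de y=0,\qquad i=1,\ldots,q+1.$$
Hence $f_\theta-f_{\theta^*}$ has $q+1$ zeros and vanishes identically.
\end{proof}

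\subsection{Moments and sign changes}

Below, $\nu$ denotes a finite signed measure with compact support in $(0,\infty)$, and $m_j(\nu)=\int y^j\nu(\de y)$. We write $\nu\in\Cl_n$ if $Q\nu\ge0$ for some monic polynomial $Q$ of degree $n$ with all its zeros in $(0,\infty)$. We write $\nu\in\pm\Cl_n$ if $\nu$ or $-\nu$ belongs to $\Cl_n$. Adding to $Q$ a zero to the left or to the right of the support shows that
\begin{equation}\label{eq:incl}
\pm\Cl_n\subset\Cl_{n+1}.
\end{equation}
If $\nu$ has no atoms, the zeros of $Q$ can be taken simple: cancel the square factors and add new zeros to the left of the support.

A sequence $g$ \emph{alternates weakly} on a set of indices if these indices, in increasing order, can be given alternating labels $\pm1$ so that the product of each $g_j$ with its label is nonnegative. The next lemma is a classical consequence of Descartes' rule.

\begin{lemma}\label{l:desc}
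Let $\nu\in\Cl_n$ and $0\le j_0<\cdots<j_n$. If $(-1)^{n-i}m_{j_i}(\nu)\le0$ for all $i$, then $\nu=0$. In particular, the moments of a nonzero $\nu\in\pm\Cl_n$ vanish at no more than $n$ indices and alternate weakly on no more than $n+1$ indices.
\end{lemma}

\begin{proof}
Divisibility by $Q$ imposes $n$ linear conditions, so some nonzero polynomial $B(y)=\sum_{i=0}^nc_iy^{j_i}$ is divisible by $Q$. By Descartes' rule the $c_i$ alternate strictly and $B/Q$ has no positive zero. Take $c_n>0$, so that $B/Q>0$ on $(0,\infty)$. Then
$$0\le\int (B/Q)\,Q\,\de\nu=\sum_ic_im_{j_i}(\nu)\le0 .$$
Thus $Q\nu=0$ and every $m_{j_i}(\nu)$ is zero. The measure $\nu$ is carried by at most $n$ points $y_l$. The vectors $(y_l^{j_0},\ldots,y_l^{j_n})$ are linearly independent, again by Descartes' rule, so $\nu=0$. If the moments alternate weakly on $n+2$ indices, the first assertion applies either to the first $n+1$ or to the last $n+1$ of them.
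\end{proof}

The matrix $\I$ depends on the experiment in a complicated way. The following lemma contains all that we need to know about it.

\begin{lemma}\label{l:vd}
The matrix $\I$ is positive definite and the centred Gaussian vector $\zeta$ is nondegenerate. For each $v\ne0$ there is a nonzero absolutely continuous measure $\nu_v$ on $J$ such that $(\I v)_j=m_j(\nu_v)$ for $0\le j\le q$, and:
\begin{itemize}
\item[(i)] $\kappa\nu_v\in\Cl_{V(v)}$, where $\kappa$ is the sign of the last nonzero entry of $v$;
\item[(ii)] $\nu_v\in\pm\Cl_n$ whenever $f_v$ has at most $n$ zeros in $J$.
\end{itemize}
\end{lemma}

\begin{proof}
Put
$$G(t)=\int_0^t\psi_s^{-1}f_v(x_s)\de s,\qquad w(s)=\psi_s^{-1}\int_{[s,T]}\psi_t^2G(t)\mu(\de t).$$
Then $v^T\dot x_t=\psi_tG(t)$. If $v^T\I v=0$, the function $G$ vanishes at $0$ and at $q+1$ further points. By Rolle's theorem $f_v$ then has $q+1$ zeros, so $v=0$. Next, Fubini's theorem gives
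$$(\I v)_j=\int_0^Tx_s^j\,w(s)\de s,\qquad v^T\zeta=\int_0^Tw(s)\de W_s .$$
For $v\neq0$ the first identity shows that $w$ is not almost everywhere zero, and the second then shows that $v^T\zeta$ has positive variance. Let $\nu_v$ be the image of $w(s)\de s$ under $s\mapsto x_s$.

Suppose that $w$ has strictly alternating signs at $s_1<\cdots<s_l$. The integral of $\psi^2G$ with respect to $\mu$ over $[s_i,s_{i+1})$, or over $[s_l,T]$ when $i=l$, has the sign of $w(s_i)$. So $G$ takes the same signs at some points $0<t_1<\cdots<t_l$. Put $t_0=0$. Since $G(0)=0$, the increments $G(t_i)-G(t_{i-1})$ have these signs too. Hence $f_v(x_s)$ takes them, in the same order.

Since $x_s$ is monotone, every alternating sequence of signs taken by the density of $\nu_v$ is also taken by $f_v$ on $J$. Let this density have exactly $n'$ sign changes and final sign $\kappa'$. Placing the zeros of $Q$ at the sign changes gives $\kappa'\nu_v\in\Cl_{n'}$. As $f_v$ has at least $n'$ zeros in $J$, (ii) follows from \eqref{eq:incl}. Descartes' rule gives $n'\le V(v)$. If the inequality is strict, (i) follows from \eqref{eq:incl}. Otherwise $f_v$ has no further positive zero, and so $\kappa'=\kappa$.
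\end{proof}

\section{Asymptotic properties of the selected model}\label{sec:lower}

We first bound $N^\ve$ by a deterministic quantity attached to the experiment. We then bound that quantity in terms of the sign pattern.

\subsection{The number of false terms}

Let
$$F=\{g\in[-1,1]^{q+1}:g_j=\sigma_j\text{ for }j\in S\},\qquad
\Delta=\min\{|\supp v\setminus S|:\I v\in F\}.$$
The equality $\Delta=0$ is the weak irrepresentable condition.

\begin{theorem}\label{t:red}
Every consistent Lasso estimator satisfies
$$\liminf_{\ve\to0}E N^\ve\ge\frac\Delta2,\qquad \liminf_{\ve\to0}P\left(N^\ve\ge\frac\Delta2\right)\ge\frac12 .$$
If the penalty dominates the noise, then $P(N^\ve\ge\Delta)\to1$.
\end{theorem}

\begin{proof}
With probability tending to one, $\hat\theta^\ve$ is an interior local minimizer and has the signs $\sigma_j$ on $S$. Its first order condition is then
$$\int_0^T(X_t-x_t(\hat\theta^\ve))\,\dot x_t(\hat\theta^\ve)\mu(\de t)=\Lambda_\ve g^\ve ,$$
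where $g^\ve\in F$ and $g_j^\ve=\sgn\hat\theta_j^\ve$ on $\hat S^\ve$. Here $\Lambda_\ve=\lambda_\ve/2$ if $r=2$, and $\Lambda_\ve=\lambda_\ve\|X-x(\hat\theta^\ve)\|$ if $r=1$. In the latter case the identity is trivial when the residual is zero. Put $h^\ve=\hat\theta^\ve-\theta^*$. Expanding the left side gives
\begin{equation}\label{eq:kkt}
\Lambda_\ve g^\ve+\I h^\ve=\ve\zeta+(\ve+|h^\ve|)\,o_P(1).
\end{equation}

For $S\subset A\subset\{0,\ldots,q\}$ let
$$K_A=\{\Lambda g+\I h:\ \Lambda\ge0,\ g\in F,\ \supp h\subset A\}.$$
This cone is finitely generated, hence closed. Suppose that $|A\setminus S|<\Delta$. By the definition of $\Delta$, a vector $\Lambda g+\I h$ of this form vanishes only if $\Lambda=0$ and $h=0$. By compactness, $|\Lambda g+\I h|\ge c(\Lambda+|h|)$ for some $c>0$. On the event $\{\hat S^\ve=A\}$, \eqref{eq:kkt} therefore yields
$$\Lambda_\ve+|h^\ve|=O_P(\ve),\qquad {\rm dist}(\zeta,K_A)=o_P(1).$$
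If the penalty dominates the noise, the first relation forces $P(\hat S^\ve=A)\to0$. This proves the last assertion. In general, the second relation gives $P(\hat S^\ve=A,\ \zeta\notin K_A)\to0$, because $K_A$ is closed and $\zeta$ does not depend on $\ve$. Consequently $P(N^\ve\ge\phi(\zeta))\to1$, where
$$\phi(z)=\min\big(\Delta,\ \min\{|A\setminus S|:z\in K_A\}\big).$$

We claim that $\phi(\zeta)+\phi(-\zeta)\ge\Delta$ almost surely. We may suppose that both terms are smaller than $\Delta$. Let $A$ and $A'$ attain them, and write
$$\zeta=\Lambda g+\I h,\qquad-\zeta=\Lambda'g'+\I h'.$$
Since $\Delta\le q+1-k$, the set $A$ is a proper subset of $\{0,\ldots,q\}$. Almost surely $\zeta$ lies in none of the proper subspaces $\{\I h:\supp h\subset A\}$, so $\Lambda>0$. Adding the two identities gives
$$\I\left(-\frac{h+h'}{\Lambda+\Lambda'}\right)=\frac{\Lambda g+\Lambda'g'}{\Lambda+\Lambda'}\in F .$$
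Hence $|(A\cup A')\setminus S|\ge\Delta$, which proves the claim. As $\zeta$ and $-\zeta$ have the same law, $E\phi(\zeta)\ge\Delta/2$ and $P(\phi(\zeta)\ge\Delta/2)\ge1/2$.
\end{proof}

Symmetry of the noise is also the source of the bound $1/2$ in \citet{Wain09}. Adding the two optimality conditions turns that argument into a count of false terms.

\subsection{Runs of equal signs}

A \emph{run} is a maximal set of consecutive integers in $S$ on which $\sigma$ is constant. It is \emph{interior} if it contains neither $0$ nor $q$. Let $R$ be the number of interior runs with an odd number of elements, and let $V=V(\theta^*)$. Put $\chi=1$ if $1$ is an interior point of $J$, and $\chi=0$ otherwise.

In this subsection and the next we fix a vector $v$ attaining $\Delta$, and put $g=\I v$ and $\nu=\nu_v$. Since $v$ has at most $k+\Delta$ nonzero entries, Lemma \ref{l:vd} gives
\begin{equation}\label{eq:cert}
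g\in F,\qquad g_j=m_j(\nu),\qquad \nu\in\pm\Cl_{k+\Delta-1}.
\end{equation}

\begin{theorem}\label{t:runs}
In every experiment $\Delta\ge R-V-\chi$. If $R=k$, then also $\Delta\ge1$.
\end{theorem}

\begin{proof}
We may assume $R\ge1$, so that no run contains both $0$ and $q$. The differences $e_j=g_{j+1}-g_j$, $0\le j<q$, are moments of $(y-1)\nu$. This measure is nonzero and belongs to $\pm\Cl_{k+\Delta-1+\chi}$.

For a run $\{a,\ldots,b\}$ with $\ell$ elements and sign $\kappa$ we have
$$\kappa e_{a-1}\ge0,\qquad e_a=\cdots=e_{b-1}=0,\qquad\kappa e_b\le0,$$
where the first relation is absent if $a=0$ and the last is absent if $b=q$. We attach to the run a list of indices on which $e$ alternates weakly.
\begin{itemize}
\item For an interior run with $\ell$ odd, take the $\ell+1$ indices $a-1,\ldots,b$. If $\ell$ is even, omit $a$. In both cases the labels begin with $\kappa$ and end with $-\kappa$.
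\item If $a=0$, take the $\ell$ indices $0,\ldots,b$, with labels ending with $-\kappa$.
\item If $b=q$, take the $\ell$ indices $a-1,\ldots,q-1$, with labels beginning with $\kappa$.
\end{itemize}
Two successive runs of the same sign are separated by an index outside $S$. Their lists are therefore disjoint, and the labels continue to alternate. For two successive runs of opposite signs we delete the first index of the second list, with the same effect. Altogether $e$ alternates weakly on $k+R-V$ indices. Lemma \ref{l:desc} gives $k+R-V\le k+\Delta+\chi$.

Suppose now that $R=k$ and $\Delta=0$. The first part gives $V=k-1$, so $g$ alternates strictly on $S$. Changing the signs of $g$ and $\nu$ if necessary, we assume that $g=1$ at the largest element of $S$. Lemma \ref{l:desc}, applied to the indices in $S$, excludes $-\nu\in\Cl_{k-1}$. Hence $\nu\in\Cl_{k-1}$ and $(y-1)\nu\in\Cl_k$. The list constructed above has $k+1$ indices and its last label is $-1$. Lemma \ref{l:desc} now gives $(y-1)\nu=0$, a contradiction.
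\end{proof}

\begin{remark}
Let $\alpha,\beta,\gamma>0$. The condition $R=k$ holds for exponential growth $\alpha x$ if $q\ge2$, for the logistic law $\alpha x-\beta x^2$ if $q\ge3$, and for the double well $\alpha x-\beta x^3$ and the Allee law $-\alpha x+\beta x^2-\gamma x^3$ if $q\ge4$. For these laws $\limsup_{\ve\to0}P(\hat S^\ve=S)\le1/2$, in every experiment and for every consistent Lasso estimator. The limit is zero if the penalty dominates the noise.
\end{remark}

\subsection{Variations of sign}

Sign changes weaken Theorem \ref{t:runs}, but they have a cost of their own, which can be much larger. A \emph{variation} is an interval $[a,b]$ whose endpoints are successive elements of $S$ with $\sigma_a=-\sigma_b$. It is a \emph{left} variation if $a+b\le q$, and its \emph{shadows} are then the intervals $[a-l,b-l]$, $l=0,\ldots,a$. Otherwise it is a \emph{right} variation, with shadows $[a+l,b+l]$, $l=0,\ldots,q-b$.

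Let $H_-$ be the largest number of pairwise disjoint shadows of left variations. Define $H_+$ in the same way for right variations, and put $H=\max(H_-,H_+)$. Taking for $l$ the multiples of $b-a+1$, we see that each variation gives
\begin{equation}\label{eq:H}
H\ge1+\left\lfloor\frac{\min(a,q-b)}{b-a+1}\right\rfloor .
\end{equation}

\begin{theorem}\label{t:var}
In every experiment $k+\Delta\ge H+1$.
\end{theorem}

\begin{proof}
Put $n=k+\Delta-1$. The reversed sequence $g_{q-j}$ consists of moments of the image of $y^q\nu$ under $y\mapsto1/y$, and this measure also belongs to $\pm\Cl_n$. It is therefore enough to deduce $H_-\le n$ from \eqref{eq:cert}. We do so by finding $n$ points such that every shadow of a left variation contains one of them.

We may assume that there is a left variation, so that $n\ge1$. Let $[a^*,b^*]$ be the last one and put $U=\{0,\ldots,b^*\}$. All the shadows in question have their endpoints in $U$, so we may also assume $n\le b^*$.

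Choose $Q$ with simple positive zeros $y_1,\ldots,y_n$ such that $Q\nu$ has constant sign. Any set of distinct real exponentials is a Haar system. Approximate $j\mapsto y_n^j$ uniformly on $U$ by combinations of $y_1^j,\ldots,y_{n-1}^j$. The error of the best approximation is nonzero, and by the alternation theorem \citep[Chapter 3]{Cheney66} it attains its maximum modulus with alternating signs at $n$ points. After normalization we obtain a nonzero measure $\pi$, carried by the zeros of $Q$, and points $t_1<\cdots<t_n$ of $U$, such that $p_j=m_j(\pi)$ satisfies
$$|p_j|\le1\quad(j\in U),\qquad p_{t_i}=(-1)^i .$$

Let $[a',b']=[a-l,b-l]$ be a shadow of a left variation. Put
$$g'_j=g_{j+l}=m_j(y^l\nu),\qquad j\in U .$$
Since $j+l\le b^*+a^*\le q$, we have $|g'_j|\le1$ on $U$. Moreover $g'_{a'}=-g'_{b'}=\pm1$.

Suppose that $[a',b']$ contains no $t_i$. When the $n+2$ points $t_1,\ldots,t_n,a',b'$ are put in increasing order, $a'$ and $b'$ are neighbours. We can therefore give these points alternating labels so that $t_i$ has the label $p_{t_i}$. Choose $\kappa=\pm1$ so that $\kappa g'$ equals the label at $a'$ and at $b'$. At each of the $n+2$ points, one of $p$ and $\kappa g'$ equals the label and the other has modulus at most one. Thus $p+\kappa g'$ alternates weakly on $n+2$ indices.

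On the other hand, $p+\kappa g'$ consists of moments of $\pi+\kappa y^l\nu$. This measure belongs to $\pm\Cl_n$, because $Q\pi=0$. It is nonzero, because $\pi$ is atomic and $\nu$ has no atoms. This contradicts Lemma \ref{l:desc}.
\end{proof}

For example, take the law $\alpha x^m-\beta x^{m+1}$, with $\alpha,\beta>0$ and $q=2m+1$. Then $\Delta\ge\lfloor m/2\rfloor$. If the penalty dominates the noise, at least about a quarter of all the monomials are falsely selected, although the law has two terms and the estimator is consistent.

\begin{remark}
The lower bounds have a finite sample version for \eqref{eq:ols}, with $\beta=\theta^*$, $D_{ij}=z_i^j$ and at least $2q+1$ distinct positive design points $z_i$. Take $\I=D^TD$ and $\nu_v=\sum_if_v(z_i)\delta_{z_i}$, and let $J$ be the convex hull of the $z_i$. Lemma \ref{l:vd}(i) is then Descartes' rule, and the zeros of $Q$ can be chosen simple. Since $\nu_v$ has at least $q+1$ atoms, the measures $(y-1)\nu$ and $\pi+\kappa y^l\nu$ are still nonzero. So Theorems \ref{t:runs} and \ref{t:var} hold. Relation \eqref{eq:kkt} is exact, with right side $D^T\xi$. If $\xi$ has a symmetric law, then with probability at least $1/2$ every Lasso solution with $\lambda>0$ and correct signs on $S$ has at least $\Delta/2$ false terms.
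\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}

\subsection{Experiments which attain the bounds}

The bounds are attained by short trajectories near the point $1$, whatever the measure $\mu$. Such experiments exist for every $\theta^*\ne0$: take $x_0$ slightly larger than $1$ with $f_{\theta^*}(x_0)\ne0$, and take $T$ small.

\begin{theorem}\label{t:up}
For each $q$ there is $\rho>0$ with the following property. Let $J\subset[1,1+\rho]$, $r=2$, $\lambda_\ve\to0$ and $\lambda_\ve/\ve\to\infty$, and let $\hat\theta^\ve$ minimize $Z_\ve$.
\begin{itemize}
\item[(i)] If $V=0$ and $\theta_0^*=\theta_q^*=0$, then $P(N^\ve=R)\to1$.
\item[(ii)] If $k\ge2$ and $d$ is the smallest distance between two elements of $S$, then $P(|\hat S^\ve|\le260\,q/d)\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $g^\circ$ minimize $g^T\I^{-1}g$ over $F$, and put $S^\circ=\{j:|g_j^\circ|=1\}$. This is the extended support of \citet{DP15}. We first check that it plays its usual role in our nonlinear model. By Lemma \ref{l:cons} and \eqref{eq:kkt}, we have $h^\ve=O_P(\Lambda_\ve)$, and $z^\ve=g^\ve+\I h^\ve/\Lambda_\ve$ tends to zero in probability. For every $g\in F$,
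$$(z^\ve-g^\ve)^T\I^{-1}(g-g^\ve)=\Lambda_\ve^{-1}\sum_{j\notin S}(h_j^\ve g_j-|h_j^\ve|)\le0 .$$
So $g^\ve$ is the projection of $z^\ve$ on $F$ for the inner product given by $\I^{-1}$. Hence $g^\ve\to g^\circ$ in probability and $P(S\subset\hat S^\ve\subset S^\circ)\to1$. It remains to bound $|S^\circ|$. There are finitely many sign patterns, so we may let $\rho$ depend on the pattern.

\medskip
(i) Here $V=\chi=0$, so Theorems \ref{t:red} and \ref{t:runs} give $P(N^\ve\ge R)\to1$. We must show that $|S^\circ|\le k+R$. Replacing $F$ by $-F$ if necessary, assume that $\sigma=1$ on $S$. Let $\tilde g$ minimize $g^T\I^{-1}g$ over the larger set
$$\{g:\ g_j=1\text{ for }j\in S,\ g_j\le1\text{ for }j\notin S\},$$
and put $v=\I^{-1}\tilde g\ne0$. The optimality conditions say that $v_j\le0$ for $j\notin S$, and that $\tilde g=1$ on $A=\supp v$.

Form $v'$ by replacing the zero entries of $v$ outside $S$ by $-1$. Each run is flanked by two negative entries of $v'$. A run with $\ell$ elements therefore accounts for an even number of sign changes, at most $\ell+1$. Thus
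$$V(v)\le V(v')\le k+R,$$
and the first inequality is strict if the last nonzero entry of $v$ is positive. By Lemma \ref{l:vd}(i) and \eqref{eq:incl}, $-\nu_v\in\Cl_{k+R}$. Since $J\subset[1,\infty)$, any zero of the corresponding $Q$ below $1$ can be moved to $1$. The degree $k+R$ is even, so then $Q(1)\ge0$ and $\delta_1-\nu_v\in\Cl_{k+R}$. This measure is nonzero and has moments $1-\tilde g_j$. By Lemma \ref{l:desc}, $\tilde g_j=1$ for at most $k+R$ indices.

We finish by showing that all entries of $\tilde g$ are positive for small $\rho$. This implies $\tilde g=g^\circ$ and $|S^\circ|\le k+R$. Put $n=|A|$. There is nothing to prove if $n=q+1$. Otherwise we use $\nu_v\in\pm\Cl_{n-1}$, and move any zero of the corresponding $Q$ outside $J$ to the nearest endpoint of $J$. Let $\rho\le1$, and let $C$ denote constants depending only on $q$. As $Q\nu_v$ has constant sign,
$$\left|\int y^j(y-1)Q\,\de\nu_v\right|\le\rho\left|\int y^jQ\,\de\nu_v\right|\le C\rho|\tilde g|_\infty,\qquad0\le j\le q-n .$$
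The coefficients of $(y-1)Q-(y-1)^n$ are at most $C\rho$ in modulus. Hence the $n$-th differences $\int y^j(y-1)^n\de\nu_v$ of $\tilde g$ are bounded by $C\rho|\tilde g|_\infty$. A vector of $\mathbb R^{q+1}$ is determined linearly by its $n$-th differences and its values at the $n$ points of $A$. Applying this to $\tilde g-{\bf 1}$ gives $|\tilde g-{\bf 1}|_\infty\le C\rho|\tilde g|_\infty$. If $C\rho\le1/3$, all entries of $\tilde g$ are at least $1/2$.

\medskip
(ii) We use Proposition 2.1 of \citet{CFG14}. It states that, if $n\ge128$ and finitely many points of $\mathbb R/2\pi\mathbb Z$ have mutual distances at least $4\pi/n$, then any values of modulus one at these points are taken by a trigonometric polynomial of degree at most $n$ whose modulus is smaller than one elsewhere.

Take $n=\max(128,\lceil4\pi q/d\rceil)$, so that $k-1\le n\le128\,q/d$. The points $\pm\arccos(j/q-1/2)$, $j\in S$, have mutual distances at least $d/q$. Prescribe the value $\sigma_j$ at both points associated with $j$. The even part of the real part of the resulting function is a polynomial in the cosine. It yields a real polynomial $p$ of degree at most $n$ with
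$$p(j)=\sigma_j\quad(j\in S),\qquad|p(j)|<1\quad(j\in\{0,\ldots,q\}\setminus S).$$

Consider the compact set
$$\mathcal K=\Big\{v:\ |v|=1,\ \sum_{j\in S}\sigma_jv_j\ge\sum_{j\notin S}|v_j|\Big\}.$$
Suppose that $v\in\mathcal K$ and that $f_v$ has a zero of order at least $n+1$ at $1$. Then $v$ is orthogonal to all polynomials in $j$ of degree at most $n$, and
$$0=\sum_jv_jp(j)\ge\sum_{j\notin S}|v_j|(1-|p(j)|).$$
So $v$ is supported in $S$. By Descartes' rule $f_v$ has at most $k-1\le n$ positive zeros, counted with multiplicity, which is a contradiction. By compactness and Rolle's theorem, there is thus $\rho>0$ such that every $f_v$ with $v\in\mathcal K$ has at most $n$ zeros in $[1,1+\rho]$.

Now let $v=\I^{-1}g^\circ$. The optimality conditions give $v_jg_j^\circ=-|v_j|$ for $j\notin S$, whence
$$\sum_{j\in S}\sigma_jv_j-\sum_{j\notin S}|v_j|=v^T\I v>0 .$$
So $v/|v|\in\mathcal K$, and $\nu_v\in\pm\Cl_n$ by Lemma \ref{l:vd}(ii). Multiplying $Q$ by $(y-1)^2$ shows that the nonzero measures $\nu_v-\delta_1$ and $\nu_v+\delta_1$ belong to $\pm\Cl_{n+2}$. Their moments are $g_j^\circ-1$ and $g_j^\circ+1$. Lemma \ref{l:desc} gives $|S^\circ|\le2n+4\le260\,q/d$.
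\end{proof}

\begin{remark}
Consider a law whose nonzero coefficients have one sign, with $\theta_0^*=\theta_q^*=0$. By Theorems \ref{t:red}, \ref{t:runs} and \ref{t:up}, a selection consistent Lasso exists on some trajectory which does not cross $1$ if and only if all runs have even length. This is the evenness condition of \citet{Gale63}. Cyclic polytopes and Chebyshev systems are known to govern the noiseless recovery of nonnegative vectors \citep{DT05,DCG12}.
\end{remark}

For the same laws the term $\chi$ in Theorem \ref{t:runs} leaves a gap of one on trajectories which cross $1$. Thus the last statement of (a) in the Introduction refers to the minimum over all experiments with $\chi=0$; when crossings are allowed, the minimum is $R-1$ or $R$.

\subsection{Typical sparse laws}

We now determine the best attainable model size for most sign patterns. As before, the limits in $\ve$ are taken with $k$ and $q$ fixed.

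\begin{theorem}\label{t:typ}
For each $\eta\in(0,1)$ there are positive constants $c,C,k_0$, depending only on $\eta$, with the following property. Let $k_0\le k\le q$ and $M=\min(k^2,q)$. For a fraction at least $1-\eta$ of the sign patterns with $k$ nonzero entries, and for every $\theta^*$ having such a pattern:
\begin{itemize}
\item[(i)] in every experiment, every consistent Lasso estimator satisfies
$$\liminf_{\ve\to0}P(|\hat S^\ve|\ge cM)\ge1/2,$$
and this probability tends to one if the penalty dominates the noise;
\item[(ii)] for the experiments and estimators of Theorem \ref{t:up},
$$P(cM\le|\hat S^\ve|\le CM)\to1 .$$
\end{itemize}
\end{theorem}

\begin{proof}
Draw $S=\{j_1<\cdots<j_k\}$ uniformly, and give its elements independent fair signs. We write $\Pr$ for this law. Let $A$ be the set of $i\in[k/3,2k/3]$ for which the $i$-th and $(i+1)$-th signs differ. It is independent of $S$, and $\Pr(|A|\ge k/10)\to1$ as $k\to\infty$.

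The numbers of elements of $S$ in $[0,q/4)$ and in $(3q/4,q]$ are hypergeometric, with mean at most $k/4+1$ and variance at most $k$. By Chebyshev's inequality both are smaller than $k/3$ with probability tending to one as $k\to\infty$, uniformly in $q$. On this event $[j_i,j_{i+1}]\subset[q/4,3q/4]$ for all $i\in A$.

Let $m$ be a positive integer. Shortening by $m$ each gap indexed by $A$ gives
$$\Pr(j_{i+1}-j_i>m\text{ for all }i\in A\mid A)=\frac{\binom{q+1-m|A|}{k}}{\binom{q+1}{k}}\le\exp\left(-\frac{km|A|}{q+1}\right),$$
where the numerator is zero if its upper entry is smaller than $k$. Take $m=\lceil B(q+1)/k^2\rceil$ with $B=10\log(4/\eta)$. The bound is at most $\eta/4$ when $|A|\ge k/10$. If $k_0$ is large enough, then with probability at least $1-\eta/2$ some variation of length at most $m$ lies in $[q/4,3q/4]$. In that case \eqref{eq:H} gives
$$H\ge\frac q{4(m+1)}\ge\frac1{8B/k^2+8/q}\ge\frac M{8(B+1)} .$$
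By Theorem \ref{t:var}, $k+\Delta/2\ge H/2$. Since $P(|\hat S^\ve|=k+N^\ve)\to1$, Theorem \ref{t:red} gives (i) and the lower bound in (ii), with $c=1/(16(B+1))$.

For $t>0$ there are at most $(q+1)t$ pairs of indices at distance at most $t$. Each lies in $S$ with probability $k(k-1)/(q(q+1))$. Hence $\Pr(d\le t)\le tk^2/q$, and $d>\eta q/(2k^2)$ with probability at least $1-\eta/2$. Theorem \ref{t:up}(ii) and the trivial bound $|\hat S^\ve|\le2q$ give the upper bound with $C=520/\eta$.
\end{proof}

Thus, when $k$ and $q/k$ are large and the penalty dominates the noise, almost all the terms selected for a typical law are false, even in the best experiment.

A change of units does not help. Replacing $X$ by $X/b$, with $b>0$, turns an experiment into another one with the same sign pattern. Equivalently, the lower bounds hold for every penalty $\lambda_\ve\sum_jb^j|u_j|$, with $b$ in place of $1$ in the definition of $\chi$. They do not cover other weights, such as those obtained by standardizing the sensitivities, nor trajectories which cross zero. In particular they do not apply to the adaptive weights of \citet{Zou06}, which \citet{DGI18} adopt in order to remove the asymptotic bias. Our results give a second reason to use such weights: for the laws above, no choice of $x_0$, $T$, $\mu$ and $\lambda_\ve$ makes the unweighted estimator both consistent and selection consistent.

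\end{document}
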